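# Finite Dimensional LQG Compensators Stabilize a Generic Uniform Wing with Wagner's Exact Wake at Each Airspeed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a uniform wing that bends and twists, has no structural damping, and is loaded by linear incompressible strip theory with the exact Wagner memory. A bending moment and a torque act at the root, and the deflection and twist are measured at the tip. We find a necessary and sufficient condition for a strictly proper finite dimensional compensator to exist that makes every free motion integrable in time. If the cross section avoids two explicit degeneracies, then for all but countably many spans the condition holds at every positive airspeed. Suppose it holds, and that the cost on displacement and the driving noise involve all neutral modes. Then the Linear Quadratic Gaussian (LQG) compensators of sufficiently fine Galerkin models with rational wakes stabilize the exact wing and are asymptotically optimal. The closed loop motion is $O(t^{-2})$. Outside a subspace of initial states of infinite codimension, no boundary control achieves $o(t^{-2})$.

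## I. Introduction

Long, light wings flutter when they are flown fast enough, and feedback can prevent this without added stiffness. In practice the compensator is computed from a few structural modes and a few aerodynamic lag states. But the wing has infinitely many modes, and no finite number of lag states reproduces the memory of its wake.

Krener [1] proposed an LQG design for a bending and twisting wing with two actuators at the root and two sensors at the tip. He assumes stabilizability and detectability, uses Jones' two state approximation of Wagner's function, and simulates a 32 dimensional truncation. He observes that the controls have little authority over the aerodynamic states. This raises three questions. At which airspeeds can the wing be stabilized from its root? Does a compensator computed from a truncation stabilize the untruncated wing? How fast can the motion be made to decay?

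We answer these questions for the linear uniform wing with the exact Wagner kernel and no structural damping. We measure tip displacements, since the tip velocities used in [1] cannot detect a static flap of the wing about its root. We call a loop stable if the energy norm of every free motion is integrable in time.

In a vacuum, compact feedback cannot stabilize such a structure uniformly [2]. In a stream, the air damps all high frequencies uniformly, however strong the flutter, unless the cross section has one of two explicit degeneracies. Theorem 1 says that a stabilizing strictly proper finite dimensional compensator exists exactly when these degeneracies are absent and no unstable mode is hidden from the actuators or the sensors. Every such compensator gives decay $O(t^{-2})$.

Theorem 2 says that, for any cross section, hidden modes occur for only countably many pairs of span and airspeed. Under one more condition on the section, the root torque and the tip deflection alone suffice, outside countably many spans and, for each other span, countably many airspeeds.

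Theorem 3 justifies the design procedure of [1] for stabilizable wings, when the cost on displacement and the noise involve all neutral modes. Sufficiently fine truncations give LQG compensators that stabilize the exact wing, and their costs tend to the infimum. Theorem 4 shows that no boundary control improves the exponent $2$, unless the initial state satisfies a certain differential equation.

Edwards, Breakwell and Bryson [3] used exact unsteady aerodynamics to control flutter of a rigid airfoil. Balakrishnan and Shubov [4], [5] analyzed the spectrum of the continuum wing with its exact wake under self straining feedback. Lhachemi, Saussié and Zhu [6] stabilize a wing that has Kelvin–Voigt damping and memoryless aerodynamic loads of restricted size. Huang and Wang [7] stabilize finitely many Fourier components of a plate under piston theory, which has no wake. The convergence theory of LQG approximations [8], [9] rests on exponential stabilizability, which Theorem 4 rules out here. We know of no earlier proof that a continuum wing with its exact wake can be stabilized at arbitrary airspeed.

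## II. Dynamical System

Let $w(y,t)$ be the upward deflection and $\theta(y,t)$ the nose up twist for $0\le y\le L$, and put $q=[w,\theta]^T$. As in [1], [10],

$$\begin{bmatrix}\mu&-S_y\\-S_y&I_y\end{bmatrix}q_{tt}+\mathcal Aq=F+f,\qquad \mathcal Aq=\begin{bmatrix}EI\,w''''\\-GJ\,\theta''\end{bmatrix}.$$

The mass matrix is positive definite and $EI,GJ>0$. Here $F$ is the aerodynamic load and $f$ is any other load. The boundary conditions are

$$w(0)=0,\quad EIw''(0)=u_1,\quad GJ\theta'(0)=u_2,\qquad w''(L)=w'''(L)=\theta'(L)=0.$$

Let $H=L^2(0,L)^2$, with norm $\|\cdot\|$, and let $V=\{q\in H^2\times H^1:w(0)=0\}$. We regard $\mathcal A$ as the map $V\to V'$ defined by the form $\int EI|w''|^2+GJ|\theta'|^2$. The controls then enter as a load $Bu\in V'$, where $B^Tq=-[w'(0),\theta(0)]^T$. The measurement is $\psi=\Gamma q=q(L)$, and

$$|\Gamma q|^2\le C\|q\|\,\|q\|_V.\tag{1}$$

If an actuator or a sensor is not used, we delete the corresponding column of $B$ or row of $\Gamma$. Theorems 1 and 3 hold for any such choice.

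## III. Aerodynamic Model

Let $b$ be the half chord, $\rho>0$ the air density and $U>0$ the airspeed. The elastic axis lies a distance $ab$ behind the midchord. Put

$$\sigma=\pi\rho b^2,\quad d=\pi\rho bU,\quad c_1=b(\tfrac12+a),\quad c_3=b(\tfrac12-a),\quad \ell=[1,c_1]^T,\quad r=[-1,c_3]^T.$$

The downwash at the three quarter chord is $\nu=r^Tq_t+U\theta$. We use the classical loads [10], some of whose coefficients differ from those displayed in [1]:

$$F=-\sigma\begin{bmatrix}1&ab\\ab&b^2(\frac18+a^2)\end{bmatrix}q_{tt}-db\,r\theta_t+d\,\ell\,(\nu+2k*\nu).$$

The convolution is over $[0,t]$, and $k$ is the time derivative of Wagner's function. Its transform is $\hat k(s)=\mathcal C(bs/U)-\frac12$, where $\mathcal C=K_1/(K_0+K_1)$ is Theodorsen's function. In terms of modified Bessel functions, Sears' formula [11] is

$$k(t)=\frac Ub\int_0^\infty\frac{e^{-xUt/b}\,dx}{x\,[(K_0(x)-K_1(x))^2+\pi^2(I_0(x)+I_1(x))^2]}.\tag{2}$$

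The weight multiplying the exponential is asymptotic to $x$ at $0$ and decays exponentially at infinity. Hence $t^2k(t)\to b/U$ and $\dot k=O(t^{-3})$. The function $\mathcal C$ is holomorphic off $(-\infty,0]$ and is not rational. On the closed right half plane it is continuous, with $\operatorname{Re}\mathcal C\ge\frac12$ and $\mathcal C(0)=1$.

Let $M=[m_{ij}]$ be the sum of the structural and apparent mass matrices. The wing is governed by

$$Mq_{tt}+Dq_t+\mathcal Aq=d\,\ell\,(U\theta+2k*\nu)+Bu+f,\tag{3}$$

$$D=d\,rr^T+D_s,\qquad D_s=db\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

A wake shed before $t=0$ by an integrable downwash contributes a load that is $O(t^{-2})$, and we include it in $f$.

The symmetric part of $D$ is nonnegative, but it damps only the motion of the three quarter chord. The nondegeneracy condition on the section is

$$c_3\,(c_3m_{12}+m_{22})\ne0.\tag{D}$$

It says that the three quarter chord is a node neither of short twisting waves nor of short bending waves. It does not involve $U$ or $L$.

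## IV. Fourier Analysis

The eigenfunctions of the two components of $\mathcal A$ are $\Theta_m=\cos(m\pi y/L)$ for $m\ge0$, and

$$\Phi_0=y,\qquad \Phi_n=\sin\beta_ny+\frac{\sin\beta_nL}{\sinh\beta_nL}\sinh\beta_ny,\qquad \tan\beta_nL=\tanh\beta_nL,\quad\beta_n>0.$$

Note that $\Phi_n(L)\neq0$ and $\Phi_n'(0)\ne0$ for all $n\ge0$. The flap $\Phi_0$ is omitted in [1]. Since $q=[y,0]^T$ is an equilibrium of (3) at every airspeed, velocity measurements do not suffice for stabilization.

For a function of time define

$$|||g|||^2=\int_0^\infty(1+t)^2\left(|g|^2+|\dot g|^2\right)dt.$$

Integration by parts gives

$$|\hat g(s)|\le C|||g|||/(1+|s|),\qquad\operatorname{Re}s\ge0.\tag{4}$$

Choose real finite sums of decaying exponentials $k_N$ with $|||k_N-k|||\to0$. Suitable Riemann sums of (2) will do, because $|||e^{-xt}|||\le C(x^{-3/2}+x^{1/2})$.

*Model $N$* is the Galerkin restriction of (3) to

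$$V_N=\operatorname{span}\{\Phi_0,\dots,\Phi_N\}\times\operatorname{span}\{\Theta_0,\dots,\Theta_N\},$$

with $k_N$ in place of $k$. Realizing each exponential by lag states makes it a finite dimensional system. Model $\infty$ is the wing itself, and we often drop that index.

In the frequency domain, model $N$ is $T_N(s)q=Bu+f$. Here $T_N(s)$ is the Galerkin restriction of $\mathcal A+s^2M+sD+E_N(s)$, and

$$E_N(s)=-dU\,\ell e_2^T-2d\,\hat k_N(s)\,\ell\,(sr+Ue_2)^T,\qquad e_2=[0,1]^T.$$

By (4), $E_N$ is bounded for $\operatorname{Re}s\ge0$, uniformly in $N$. The operator $T(s):V\to V'$ is Fredholm of index zero.

An *unstable mode* is a nonzero $q\in V$ with $T(s)q=0$ and $\operatorname{Re}s\ge0$. An *adjoint* mode is defined in the same way with the transpose of $T(s)$. Either is *neutral* if $\operatorname{Re}s=0$. An unstable mode with $\Gamma q=0$, or an adjoint one with $B^Tq=0$, is *hidden*.

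**Lemma 1:** Assume (D) and fix $C_0$. There are $\omega_0$ and $C$ with the following property. Let $N\le\infty$, $\operatorname{Re}s\ge0$, $|s|\ge\omega_0$, and let $E$ be an operator on $H$ of norm at most $C_0$. If $q\in V_N$ satisfies $(\mathcal A+s^2M+sD+E)q=f+g$ when tested on $V_N$, then

$$\|q\|_V+|s|\,\|q\|\le C\left(\|f\|+|s|\,\|g\|_{V'}\right).$$

**Proof:** Otherwise there is a sequence with $|s|\to\infty$, the left side equal to $1$, and $\|f\|+|s|\|g\|_{V'}\to0$. Since $\|q\|\to0$, we may absorb $Eq$ into $f$.

Test with $sq$ and take real parts. Every term on the left is nonnegative, so $\|s\,r^Tq\|\to0$. That is, $sw=c_3s\theta+o(1)$ in $L^2$.

Let $\tilde w$ be the orthogonal projection of $w$ on the span of $\Theta_0,\dots,\Theta_N$. Then also $s\tilde w=c_3s\theta+o(1)$. Moreover $\|\tilde w\|_{H^1}\le\|w\|_{H^1}\to0$, by interpolation between $L^2$ and $H^2$. Testing with $[0,\tilde w]^T$ therefore gives $s^2(m_{12}w+m_{22}\theta,\tilde w)\to0$, so

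$$c_3(c_3m_{12}+m_{22})\|s\theta\|^2\to0.$$

By (D), $\|sq\|\to0$. Testing with $q$ now gives $\|q\|_V\to0$, a contradiction. **QED**

Together with (1), this shows that for large $|s|$, uniformly in $N$,

$$\|T_N^{-1}\|=O(|s|^{-1}),\quad\|\Gamma T_N^{-1}\|=O(|s|^{-1/2}),\quad\|T_N^{-1}B\|=O(1),\quad|\Gamma T_N^{-1}B|=O(|s|^{1/2}).\tag{5}$$

Here loads and displacements are measured in $H$. For bounded $s$ we use a standard fact.

**Lemma 2:** Let $\mathcal K_N(s):V\times\mathbb C^n\to V'\times\mathbb C^n$ be compact operators, norm continuous in $s$ on a compact set, that converge to $\mathcal K_\infty(s)$ in norm, uniformly in $s$. Suppose $\operatorname{diag}(\mathcal A+I,I)+\mathcal K_\infty(s)$ is injective for each $s$. Then for large $N$ the Galerkin restrictions of $\operatorname{diag}(\mathcal A+I,I)+\mathcal K_N(s)$ have uniformly bounded inverses. These converge strongly, uniformly in $s$.

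**Proof:** Use $\mathcal A+I$ to identify $V'$ with $V$, and let $\Pi_N$ be the orthogonal projection on $V_N\times\mathbb C^n$. The Galerkin equation is $(I+\Pi_N\mathcal K_N)z=\Pi_Nz_0$. By compactness $\Pi_N\mathcal K_N\to\mathcal K_\infty$ in norm, uniformly in $s$, and $I+\mathcal K_\infty$ is invertible. **QED**

## V. Dynamic Compensation

By a *compensator* we mean a real finite dimensional system

$$\dot x=A_cx+B_c\psi,\qquad u=C_cx.$$

Give $z=(q,q_t,x)$ the norm of $V\times H\times\mathbb C^n$. For $f=0$, the loop closed around model $N$ has the form $\dot z=\mathbf A_Nz+k_N*\mathbf F_Nz$. The operators $\mathbf F_N$ carry the wake term and are uniformly bounded.

Replace $q$ by $q-(\mathcal A+I)^{-1}Bu$, with the inverse taken in $V_N$. Since $\dot u$ is a bounded function of $z$, this turns $\mathbf A_N$ into a skew adjoint operator plus a uniformly bounded one. So $\|e^{t\mathbf A_N}\|\le Ce^{(\gamma-1)t}$ for some $\gamma$ independent of $N$. The memory is a bounded Volterra perturbation, so the loop has unique exponentially bounded solutions. Their transforms are $\mathbf R_N(s)z(0)$, where

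$$\mathbf R_N(s)=(s-\mathbf A_N-\hat k_N(s)\mathbf F_N)^{-1}.$$

The compensator *stabilizes* the wing if $\int_0^\infty\|z(t)\|dt<\infty$ for every initial state when $f=0$. It *leaves no unstable mode* if the equations

$$T(s)q=BC_cx,\qquad(s-A_c)x=B_c\Gamma q$$

have only the zero solution for $\operatorname{Re}s\ge0$.

**Lemma 3:** Assume (D), and suppose a compensator leaves no unstable mode. Then, uniformly for all large $N\le\infty$, $\mathbf R_N(s)$ is bounded on $\operatorname{Re}s\ge0$ and the free motions satisfy

$$\int_0^\infty(1+t)^2\|z(t)\|^2dt\le C\|z(0)\|^2.\tag{6}$$

For the wing itself,

$$\|z(t)\|\le\frac{C}{(1+t)^2}\Big(\|z(0)\|+\sup_{\tau\ge0}\,(1+\tau)^2\|f(\tau)\|\Big).\tag{7}$$

**Proof:** Write $(q,v,x)=\mathbf R_N(s)z_0$ with $z_0=(q_0,v_0,x_0)$, so that $v=sq-q_0$. Eliminating $v$ leaves a Fredholm problem of index zero. For bounded $s$, Lemma 2 applies to it.

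For large $s$, put $\tilde q=v/s$. Then

$$T_N\tilde q=Mv_0+BC_cx-s^{-1}\big(\mathcal Aq_0-dU(1+2\hat k_N)\ell\theta_0\big).$$

Let $X=\|\tilde q\|_V+|s|\|\tilde q\|$. Lemma 1 gives $X\le C(\|z_0\|+|sx|)$. The compensator equation and (1) give $|sx|\le C(\|z_0\|+|s|^{-1/2}X)$. Hence $X+|sx|\le C\|z_0\|$, which bounds $\mathbf R_N$.

Next we adapt the Plancherel argument behind the Gearhart–Prüss theorem [12]. Drop the index $N$, and let $\|\cdot\|_2$ be the supremum of the $L^2$ norms on vertical lines in the right half plane. We have

$$\mathbf R=[I+\mathbf R(\gamma+\hat k\mathbf F)](s+\gamma-\mathbf A)^{-1},$$

and a similar identity with the factors reversed. So $\|\mathbf Rz_0\|_2+\|\mathbf R^*z_0\|_2\le C\|z_0\|$.

Put $\Delta=I-\hat k'\mathbf F$. Since $\|\hat k'\|_2\le C$, the same bound holds for $\Delta\mathbf Rz_0$ and $\Delta^*\mathbf R^*z_0$. Now

$$\mathbf R'=-\mathbf R\Delta\mathbf R,\qquad\mathbf R''=2\mathbf R\Delta\mathbf R\Delta\mathbf R+\hat k''\,\mathbf R\mathbf F\mathbf R.$$

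The first identity and the Paley–Wiener theorem give (6).

For the wing, apply the second identity to a unit vector $z_0$ and pair it with a unit vector $z_1$. The first term, $2(\mathbf R\Delta\mathbf Rz_0,\Delta^*\mathbf R^*z_1)$, has bounded $L^1$ norm on vertical lines. So it is the transform of a function bounded by $C$. The function $(\mathbf R\mathbf F\mathbf Rz_0,z_1)$ and its derivative are bounded in $\|\cdot\|_2$, so it is the transform of some $h$ with $\|h\|_{L^1}\le C$. The second term is thus the transform of $(t^2k)*h$, which is bounded.

Hence $t^2\|z(t)\|\le C$, which proves (7) for $f=0$. The general case follows because the convolution of $(1+t)^{-2}$ with itself is $O((1+t)^{-2})$. **QED**

**Theorem 1:** Some compensator stabilizes the wing if and only if (D) holds and no mode is hidden. Every stabilizing compensator leaves no unstable mode and satisfies (7).

**Proof:** *Necessity.* Suppose a compensator stabilizes the wing. By the closed graph theorem, $\int\|z\|dt\le C\|z(0)\|$. By analytic continuation and continuity, $s-\mathbf A-\hat k\mathbf F$ then has a uniformly bounded inverse on $\operatorname{Re}s\ge0$. In particular no unstable mode is left.

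A mode with $\Gamma q=0$ would give the null vector $(q,sq,0)$. An adjoint mode $\varphi$ with $B^T\varphi=0$ would make $T(s)q-BC_cx=\bar\varphi$ unsolvable. So no mode is hidden.

Suppose (D) fails. Put $W=\omega^2M-i\omega D_s$. Along a sequence $\omega\to\infty$ we construct smooth $q$ satisfying the homogeneous boundary conditions, with

$$\sup|q|=O(\omega^{-1}),\qquad\liminf\omega\|q\|>0,\qquad\|(\mathcal A-W)q\|+\omega\|r^Tq\|\to0.\tag{8}$$

Then $\|T(i\omega)q\|\to0$ and $\Gamma q\to0$, so the vectors $(q,i\omega q,0)$ contradict the bound on the inverse.

Let $\xi=\omega\sqrt{m_{22}/GJ}$. Suppose $\vartheta=O(\omega^{-1})$ and $\vartheta''=O(\omega)$ uniformly in $y$, and

$$\vartheta'''(L)=O(\omega^{3/2}),\qquad\|\vartheta''+\xi^2\vartheta\|=o(1),\qquad\|\vartheta''''-\xi^4\vartheta\|=o(\omega^2).$$

With $w=W_{12}\vartheta/(EI\xi^4)$ we get $\|(\mathcal A-W)[w,\vartheta]^T\|\to0$. Each derivative $w^{(j)}$ that occurs in the four bending boundary conditions is $O(\omega^{j/2-2})$ at the relevant end. We remove these errors by subtracting from $w$ multiples, of size $O(\omega^{-2})$, of fixed compactly supported smooth functions of $\sqrt\omega\,y$ and $\sqrt\omega\,(L-y)$. The added residual is bounded and is supported on a set of length $O(\omega^{-1/2})$, so it tends to zero in $H$. Call the resulting pair $q[\vartheta]$. Its first component is $O(\omega^{-2})$.

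If $c_3=0$, take $\xi=m\pi/L$ and $q=q[\omega^{-1}\cos\xi y]$. This satisfies (8).

If $c_3m_{12}+m_{22}=0$, consider the Hermitian matrix $\operatorname{diag}(EI\beta_n^4,GJ\beta_n^2)-W$ with $\omega^2=\varpi\beta_n^4$. Its determinant divided by $\beta_n^8$ tends to $\varpi(\varpi\det M-EIm_{22})$. So it is singular for some $\omega$ comparable to $\beta_n^2$. It then has a null vector $[1,h]^T$ with $h\to-m_{12}/m_{22}=1/c_3$.

Put $q^0=\omega^{-1}\Phi_n[1,h]^T$. Since $\|\Phi_n''+\beta_n^2\Phi_n\|=O(\beta_n^{3/2})$, it satisfies (8) and the bending boundary conditions. Its twist has end slopes $a_0,a_L=O(\omega^{-1/2})$. Take a fixed smooth $\chi$ equal to $1$ near $0$ and to $0$ near $L$, and put

$$\vartheta=-\xi^{-1}\big(a_0\chi\sin\xi y+a_L(1-\chi)\sin\xi(y-L)\big).$$

This meets the conditions above and is $O(\omega^{-3/2})$. So $q=q^0+q[\vartheta]$ is as required. Thus (D) is necessary, and Lemma 3 gives (7).

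*Sufficiency.* We first reduce the problem to a matrix problem. Let $T_d=\mathcal A+I+s^2M+sD$. Testing with $sq$ shows that $T_d$ is injective for $\operatorname{Re}s>0$, and it is coercive at $s=0$. At any other imaginary $s$, a null vector has $w=c_3\theta$. Then $\theta(0)=\theta'(0)=0$, and the twisting equation forces $q=0$. With Lemma 1, it follows that $T_d^{-1}:H\to V$ is bounded on $\operatorname{Re}s\ge0$.

Let $\tilde E=E_\infty-I$, and let $\Pi$ be the orthogonal projection of $H$ on $V_n$. For large $n$ the norm of $I-\Pi:V\to H$ is small. Then $T_0=T_d+\tilde E(I-\Pi)$ is invertible on $\operatorname{Re}s\ge0$. By Lemma 1 it satisfies (5).

Put $u=\tilde u/(s+1)$ and $\zeta=\Pi q$. The equation $Tq=Bu$ becomes $q=T_0^{-1}(Bu-\tilde E\zeta)$, so

$$P\zeta=G_1\tilde u,\qquad\psi=G_2\zeta+G_3\tilde u,$$

$$P=I+\Pi T_0^{-1}\tilde E,\quad G_1=\frac{\Pi T_0^{-1}B}{s+1},\quad G_2=-\Gamma T_0^{-1}\tilde E,\quad G_3=\frac{\Gamma T_0^{-1}B}{s+1}.$$

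These matrices belong to the algebra of functions that are holomorphic in the right half plane and continuous on its closure, including infinity. At infinity, $P=I$ and $G_j=0$.

If $P\zeta=0$ and $G_2\zeta=0$, then $q=-T_0^{-1}\tilde E\zeta$ satisfies $Tq=0$, $\Gamma q=0$ and $\Pi q=\zeta$. So $\zeta=0$. Also $[T,B]$ is onto, because no adjoint mode is hidden. Solving $Tq-Bu=T_0\zeta_0$ and applying $\Pi T_0^{-1}$ shows that $[P,G_1]$ is onto.

In this algebra, functions without a common zero generate the unit ideal. Applied to maximal minors, as in [13], this gives matrices over the algebra with

$$PX_1-G_1Y_1=I,\qquad X_2P+Y_2G_2=I.$$

By symmetrizing we may take them real on the real axis. Let $\Delta_c=X_1-X_2G_1Y_1+Y_2G_3Y_1$, and close the loop by

$$\Delta_c\eta=Y_2\psi,\qquad\tilde u=Y_1\eta.$$

Then $\zeta=X_2P\zeta+Y_2G_2\zeta=X_1\eta$, and so $0=P\zeta-G_1\tilde u=\eta$. Thus the square system for $(\zeta,\eta)$ is nonsingular on the closed half plane, including infinity, where $\Delta_c=I$.

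This remains true when $\Delta_c,Y_1,Y_2$ are replaced by sufficiently close real polynomials in $1/(s+1)$. Realize each of these, and the factor $1/(s+1)$, with all eigenvalues at $-1$. Their interconnection is a compensator that leaves no unstable mode. By Lemma 3 it stabilizes the wing. **QED**

## VI. Stabilizability and Detectability

We now decide when modes are hidden. With $s=Up/b$ we have $T(s)=\mathcal A+(U/b)^2Z(p)$, where

$$Z=\begin{bmatrix}m_{11}p^2+2\sigma p\,\mathcal C&m_{12}p^2-\sigma bp-2\sigma(c_3p+b)\mathcal C\\m_{12}p^2+2\sigma c_1p\,\mathcal C&m_{22}p^2+\sigma bc_3p-2\sigma c_1(c_3p+b)\mathcal C\end{bmatrix}.$$

Rescale $y$ to $[0,1]$. The modes solve

$$w''''=\alpha w+\kappa_1\theta,\qquad\theta''=\kappa_2w+\delta\theta,\tag{9}$$

$$(\alpha,\kappa_1)=-\frac{U^2L^4}{b^2EI}(Z_{11},Z_{12}),\qquad(\kappa_2,\delta)=\frac{U^2L^2}{b^2GJ}(Z_{21},Z_{22}).$$

For adjoint modes, $Z_{12}$ and $Z_{21}$ are exchanged. This does not change $\alpha$, $\delta$ or $\kappa=\kappa_1\kappa_2$. When $\kappa\ne0$, the substitution $\tau=\theta/\kappa_2$ gives

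$$w''''=\alpha w+\kappa\tau,\qquad\tau''=w+\delta\tau,\tag{10}$$

with the homogeneous boundary conditions. The six boundary values that remain free are

$$x_3=w'''(0),\quad x_0=w'(0),\quad\tau_0=\tau(0),\qquad x_1=w'(1),\quad w_1=w(1),\quad\tau_1=\tau(1).$$

Let $J$ be a nonempty subset of $\{x_0,\tau_0\}$ or of $\{w_1,\tau_1\}$. Let $\mathcal E_J$ be the set of $(\alpha,\delta,\kappa)\in\mathbb C^3$ with $\alpha\kappa\ne0$ for which (10) has a nonzero solution whose values in $J$ vanish. This is a rank condition on a matrix of entire functions, so $\mathcal E_J$ is an analytic set.

We use the following theorem of Ax [14]. Let $\xi_1,\dots,\xi_n$ be holomorphic on a connected complex manifold, and suppose no nontrivial rational linear combination of them is constant. Then $\mathbb C(\xi_1,\dots,\xi_n,e^{\xi_1},\dots,e^{\xi_n})$ has transcendence degree over $\mathbb C$ at least $n$ plus the rank of the Jacobian of $\xi$.

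For arbitrary $\xi_j$, apply this to a maximal independent subfamily. The field $\mathbb C(\xi)$ has transcendence degree at most the size of that subfamily, so

$$\operatorname{trdeg}_{\mathbb C(\xi)}\mathbb C(\xi,e^\xi)\ge\operatorname{rank}(d\xi).\tag{11}$$

**Lemma 4:** The complex dimension of $\mathcal E_J$ is at most $2-|J|$.

**Proof:** Put $g=\lambda^2-\alpha$, and compute with polynomials in $\lambda$ modulo the cubic $(\lambda-\delta)g-\kappa$. By (10), the function $\phi=w''+\lambda w+g\tau$ satisfies $\phi''=\lambda\phi$. So $\phi'^2-\lambda\phi^2$ is constant in $y$, and

$$(x_3+\lambda x_0)^2-\lambda g^2\tau_0^2=\lambda^2x_1^2-\lambda(\lambda w_1+g\tau_1)^2.$$

In the basis $1,\lambda,g$ this reads

$$\begin{aligned}x_3^2+\alpha x_0^2-\delta^2\kappa\tau_0^2&=\alpha x_1^2-\kappa(w_1+\delta\tau_1)^2,\\2x_3x_0-\delta\kappa\tau_0^2&=-\alpha w_1^2-2\kappa w_1\tau_1-\delta\kappa\tau_1^2,\\x_0^2-(\kappa+\delta^3-\alpha\delta)\tau_0^2&=x_1^2-\delta(w_1+\delta\tau_1)^2-(\kappa-\alpha\delta)\tau_1^2.\end{aligned}\tag{12}$$

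Consider these quadrics in projective $5$-space over any algebraically closed field of characteristic zero, with $\alpha\kappa\ne0$. We claim that their solutions with $J$ vanishing form a variety of dimension at most $2-|J|$.

If $x_0=\tau_0=0$, the second equation confines $(w_1,\tau_1)$ to at most two lines. The other equations then determine $x_1^2$ and $x_3^2$. So there are finitely many projective solutions.

If $w_1=\tau_1=0$, the first and third equations give $x_3^2=(\delta^2-\alpha)(\kappa-\alpha\delta)\tau_0^2$. When $\tau_0=0$, we get $x_3=0$ and $x_0=\pm x_1$. When $\tau_0=1$, we have $x_3\ne0$, since otherwise the second equation gives $\delta=0$ and then $x_3^2=-\alpha\kappa$. So $x_3^2$, $x_0$ and $x_1^2$ are determined in turn, and again there are finitely many solutions.

A hyperplane section lowers the dimension of a projective variety by at most one. So the claim follows for $|J|=1$ as well.

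Now write the roots of the cubic as $\lambda_j=\xi_j^2$. The map $\xi\mapsto(\alpha,\delta,\kappa)$ is finite and onto. In the preimage of $\mathcal E_J$, choose a connected manifold of dimension $\dim\mathcal E_J$ on which the matrix defining $\mathcal E_J$ has constant rank. After shrinking it, we have a holomorphic family of solutions, normalized so that one boundary value is $1$.

We work with meromorphic functions on this manifold. Let $\mathbb K=\mathbb C(\xi)$, and let $\mathbb L$ be generated over $\mathbb K$ by the six boundary values. By the claim, $\operatorname{trdeg}_{\mathbb K}\mathbb L\le2-|J|$.

Let $\phi_j$ be the value of $\phi$ at $\lambda=\lambda_j$. Then

$$\phi_j'(1)\pm\xi_j\phi_j(1)=e^{\pm\xi_j}\big(\phi_j'(0)\pm\xi_j\phi_j(0)\big).$$

So $e^{\xi_j}\in\mathbb L$, unless $\phi_j=0$ and $\lambda_j\ne0$. If this exception occurs for no $j$, then (11) proves the lemma.

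If it occurs, then $g(\lambda_j)\ne0$ gives

$$\tau_0=x_1=0,\qquad x_3=-\lambda_jx_0,\qquad\tau_1=-\lambda_jw_1/g(\lambda_j).$$

A nonzero solution has nonzero Cauchy data at both ends. So $x_0,w_1,\tau_1\neq0$, and $J=\{\tau_0\}$. The third equation of (12) gives $x_0^2/w_1^2\in\mathbb K$, so $\mathbb L$ is algebraic over $\mathbb K$. All exceptional indices have $\lambda_j=-x_3/x_0$, so their $\xi_j$ agree up to sign. The left side of (11) is therefore at most $1=2-|J|$. **QED**

For a single actuator and a single sensor we need the condition

$$Z_{22}\text{ and }Z_{12}Z_{21}\text{ have no common zero with }\operatorname{Re}p\ge0.\tag{S}$$

**Theorem 2:** Fix $\mu,S_y,I_y,EI,GJ,a,b$ and $\rho$.

(a) With both actuators and both sensors, hidden modes occur for only countably many pairs $(L,U)$. So if (D) holds, then for all but countably many spans the wing can be stabilized at every airspeed.

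(b) Suppose (S) holds, and only the root torque and the tip deflection are used. For each $L$ outside a countable set, hidden modes occur for only countably many $U$. If (D) also holds, the wing can be stabilized at all other airspeeds.

**Proof:** First let $\kappa\ne0$. Then $p\ne0$, and $\operatorname{Re}\mathcal C>0$ gives $\alpha\ne0$. We show that the holomorphic map $(p,L,U)\mapsto(\alpha,\delta,\kappa)$ has discrete fibers where $\alpha\kappa\neq0$.

The ratio $\alpha\delta/\kappa=Z_{11}Z_{22}/(Z_{12}Z_{21})$ depends only on $p$. It is not constant, as we see in two cases.

If $c_1\ne0$, it tends to $1$ as $p\downarrow0$, and to $m_{11}m_{22}/m_{12}^2\in(1,\infty]$ as $p\to+\infty$.

If $c_1=0$, then $Z_{21}$ and $Z_{22}$ are nonzero polynomials, so constancy would make $Z_{11}/Z_{12}$ rational. Since $\mathcal C$ is not rational, this requires $-b(p+1)m_{11}=m_{12}p-\sigma b$ identically. That is false, because $m_{11}=\mu+\sigma$.

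So a fiber contains a discrete set of $p$. Each $p$ determines $U^2L^4$ and $U^4L^6$, and hence finitely many $(L,U)$.

By Lemma 4, the triples $(p,L,U)$ with a hidden mode and $\kappa\neq0$ are countable in case (a). In case (b) they lie in countably many points and connected complex curves. On each curve, $L$ is either constant or takes each value at most countably often. This gives both conclusions for $\kappa\ne0$.

Now let $\kappa=0$, so that (9) is triangular. If (9) has a nonzero solution, one of its components is an eigenfunction of the corresponding uncoupled problem. No $\Phi_n$ has $\Phi_n'(0)=0$ or $\Phi_n(L)=0$, and no $\Theta_m$ vanishes at an end. So nothing is hidden in case (a).

In case (b), condition (S) at $p=0$ gives $c_1\ne0$. So $Z_{12}Z_{21}$ has countably many zeros, and $Z_{22}\neq0$ at those with $\operatorname{Re}p\ge0$. Fix $L$. Discard the countably many $U$ for which, at one of these zeros, either $\delta$ is an uncoupled twisting eigenvalue $-m^2\pi^2$, or $p\ne0$ and $\alpha$ is an uncoupled bending eigenvalue.

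Only $p=0$ remains. Its mode is the flap, which moves the tip. Its adjoint mode has $w=y$ and $\theta''=\kappa_2y+\delta\theta$ with $\kappa_2\neq0$. If $\theta(0)=0$, then $\theta'=\kappa_2(\cosh\sqrt\delta\,y-1)/\delta$. The condition $\theta'(1)=0$ then forces a discarded value of $\delta$.

The statements on stabilization follow from Theorem 1. **QED**

## VII. Finite Dimensional Approximating LQG

Let $\mathsf n=(\mathsf n_1,\mathsf n_2)$ be a finite dimensional standard white noise, and let

$$f=\mathcal B(y)\mathsf n_1,\qquad\psi=\Gamma q+\mathcal D\mathsf n_2.$$

The columns of $\mathcal B$ lie in $H$, and $\mathcal D$ is invertible. Let $Q\ge0$ be a bounded operator on $H$ and let $R>0$. All these data are real. The cost $J(K)$ of a stabilizing compensator $K$ is the steady state mean of $(Qq,q)+u^TRu$. It is the squared $H^2$ norm of the closed loop map from $\mathsf n$ to $\mathsf e=(Q^{1/2}q,R^{1/2}u)$. Let $J_N$ be the same cost for model $N$.

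We make the usual regularity assumption:

$$Qq\ne0\text{ for each neutral mode }q,\qquad\int_0^L\mathcal B^T\varphi\,dy\ne0\text{ for each neutral adjoint mode }\varphi.\tag{R}$$

Under (D), the normalized neutral adjoint modes form a compact set in $H$, by Lemma 1. So (R) holds if $Q$ is injective and the columns of $\mathcal B$ span $V_n$ for a large enough $n$.

**Theorem 3:** Assume (D) and (R), and suppose no mode is hidden. For all large $N$, the control and filter Riccati equations of model $N$ have stabilizing solutions. The resulting LQG compensator $K_N$ stabilizes the exact wing and satisfies (7). Moreover

$$\lim J(K_N)=\lim J_N(K_N)=\inf_KJ(K),$$

where the infimum is over all compensators that stabilize the wing.

**Proof:** *Parametrization.* Fix any stabilizing compensator $K_0$, which exists by Theorem 1. Its realization is stabilizable and detectable, because the closed loop resolvent exists for $\operatorname{Re}s\ge0$. Take coprime factorizations $K_0=YX^{-1}=\tilde X^{-1}\tilde Y$ by stable rational matrices, with $X,\tilde X=I+O(1/s)$ and $Y,\tilde Y=O(1/s)$. Since $K_0$ leaves no unstable mode, the operators

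$$\begin{bmatrix}T_N&-B\\-\tilde Y\Gamma&\tilde X\end{bmatrix},\qquad\begin{bmatrix}T_N&-BY\\-\Gamma&X\end{bmatrix}\tag{13}$$

are injective for $N=\infty$ and $\operatorname{Re}s\ge0$. By Lemma 2 and (5), they are invertible on this half plane for all large $N$. Their inverses converge strongly, locally uniformly in $s$.

Add an input $\eta$ by setting $\tilde Xu=\tilde Y\psi+\eta$. Inverting the first operator gives

$$\mathsf e=P_{11}^N\mathsf n+P_{12}^N\eta,\qquad(u,\psi)=F_N\mathsf n+G_N\eta.$$

Let $[\Omega_N,\tilde M_N]$ be the last row of the inverse of the second operator, so that

$$\Omega_NT_N=\tilde M_N\Gamma,\qquad\tilde M_NX-\Omega_NBY=I.$$

Put $\tilde G_N=[-\Omega_NB,\ \tilde M_N]$ and $P_{21}^N=[\Omega_N\mathcal B,\ \tilde M_N\mathcal D]$. Then $\tilde G_NG_N=0$ and $\tilde G_NF_N=P_{21}^N$. All these functions converge locally uniformly as $N\to\infty$.

For large $s$, (5) gives, uniformly in $N$,

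$$\begin{gathered}u=(I+O(|s|^{-1/2}))\eta+O(|s|^{-1})\mathsf n,\qquad\psi=O(|s|^{1/2})\eta+O(1)\mathsf n,\\\tilde M_N=I+O(|s|^{-1/2}),\qquad\Omega_NB=O(|s|^{1/2}),\\P^N_{11}=O(|s|^{-1}),\qquad P^N_{12},P^N_{21}=O(1).\end{gathered}\tag{14}$$

The null vectors of $P_{12}^N(i\omega)$ are the vectors $-\tilde Y\Gamma q$ with $T_Nq=0$ and $Qq=0$. Dually, multiplication by $\Omega_N$ identifies the left null vectors of $P_{21}^N(i\omega)$ with the adjoint modes of model $N$ that annihilate $\mathcal B$. By (R) there are no nonzero null vectors when $N=\infty$. Convergence and (14) then give an $\epsilon>0$ such that

$$P_{12}^{N*}P_{12}^N\ge\epsilon I,\qquad P_{21}^NP_{21}^{N*}\ge\epsilon I\tag{15}$$

on the imaginary axis, for all large $N$.

So in model $N$ the cost sees every neutral mode and the noise excites it. By Lemma 3, $K_0$ stabilizes model $N$, which is therefore stabilizable and detectable. These are the standard conditions under which both Riccati equations have stabilizing solutions and $K_N$ minimizes $J_N$ [15].

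By Youla's parametrization [15], the compensators that stabilize model $N$ are those with a left coprime description

$$\tilde Xu-\tilde Y\psi=\Lambda\tilde G_N(u,\psi),\tag{16}$$

where $\Lambda$ is stable, rational and strictly proper. The closed loop map is $P_{11}^N+P_{12}^N\Lambda P_{21}^N$.

Take inner–outer factorizations $P_{12}^N=\mathcal I_1\mathcal O_1$ and $P_{21}^N=\mathcal O_2\mathcal I_2$. Orthogonal projection shows that the parameter of $K_N$ is

$$\Lambda_N=-\mathcal O_1^{-1}\,[\mathcal I_1^*P_{11}^N\mathcal I_2^*]_+\,\mathcal O_2^{-1},$$

where $[\ ]_+$ is the causal part. By (15), the inverses of the outer factors are uniformly bounded on the right half plane.

*A uniform bound.* The impulse response of $P_{11}^N$ is obtained from free motions of model $N$ under $K_0$, with uniformly bounded initial states. This response and its time derivative are bounded pointwise by $C\|z(t)\|$. By (6), its $|||\cdot|||$ norm is bounded uniformly in $N$.

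In the time domain, the map $P\mapsto[\mathcal I_1^*P\mathcal I_2^*]_+$ is the adjoint of a causal time invariant contraction of $L^2(0,\infty)$. So it is a contraction that commutes with left shifts. Hence it commutes with differentiation, and it increases none of the tails $\int_t^\infty|g|^2$. Since

$$\int_0^\infty(1+t)^2|g|^2dt=\int_0^\infty|g|^2dt+\int_0^\infty2(1+t)\int_t^\infty|g|^2d\tau\,dt,$$

it does not increase $|||\cdot|||$. This use of antianalytic Toeplitz operators goes back to Havin [16]. By (4),

$$|\Lambda_N(s)|\le C/(1+|s|),\qquad\operatorname{Re}s\ge0,\tag{17}$$

with $C$ independent of $N$.

*The exact wing.* Connect $K_N$ to the wing and put $\eta=\tilde Xu-\tilde Y\psi$. Then $(u,\psi)=F_\infty\mathsf n+G_\infty\eta$, and (16) gives

$$(I-\Lambda_N\tilde G_NG_\infty)\,\eta=\Lambda_N\tilde G_NF_\infty\mathsf n.$$

The function $\tilde G_NG_\infty$ tends to zero locally uniformly, and it is $O(|s|^{1/2})$ by (14). By (17), $\Lambda_N\tilde G_NG_\infty\to0$ uniformly on $\operatorname{Re}s\ge0$.

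So for large $N$, an unstable closed loop mode has $\eta=0$. Then $q=0$ and $u=0$, by (13). Its compensator state also vanishes, because $K_N$ stabilizes model $N$ and so is detectable. Lemma 3 now gives (7).

The closed loop maps of $K_N$ on the wing and on model $N$ are

$$P_{11}^\infty+P_{12}^\infty(I-\Lambda_N\tilde G_NG_\infty)^{-1}\Lambda_N\tilde G_NF_\infty\qquad\text{and}\qquad P_{11}^N+P_{12}^N\Lambda_NP_{21}^N.$$

By (14) and (17), both are bounded by $C/(1+|s|)$. Their difference tends to zero pointwise. Dominated convergence gives $J(K_N)-J_N(K_N)\to0$, and likewise $J_N(K_0)\to J(K_0)$.

Since $J_N(K_N)\le J_N(K_0)$, we get $\limsup J(K_N)\le J(K_0)$. Finally, $K_0$ was arbitrary and $K_N$ does not depend on it. **QED**

## VIII. Authority over the Wake

Model $N$ decays exponentially under $K_N$. We show that the wing in general does not, however it is controlled. Singularities of the transformed kernel are a known obstruction to the control of equations with memory [17]. Here the obstruction is the logarithm in Theodorsen's function.

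Let $\Omega\subset(0,L)$ be an open interval. By a *motion on $\Omega$* we mean a continuous function $t\mapsto q(t)\in L^2(\Omega)^2$ that satisfies (3), with $f=0$, when paired with each test function supported in $\Omega$. These pairings are to be $C^2$ in time. Nothing is assumed about controls or loads outside $\Omega$.

For initial data $q_0=[w_0,\theta_0]^T$ and initial velocity $q_1=[w_1,\theta_1]^T$, define

$$\Upsilon=m_{12}w_1+m_{22}\theta_1+dbc_3\theta_0+\frac{GJ}{U}(c_3\theta_0-w_0)''.$$

**Theorem 4:** There is a $c>0$, depending only on the wing, $\rho$ and $U$, such that every motion on $\Omega$ satisfies

$$\limsup_{t\to\infty}\ t^2\|q(t)\|_{L^2(\Omega)}\ge c\,\|\Upsilon\|_{H^{-6}(\Omega)}.$$

**Proof:** Call the left side $A_*$, and suppose it is finite. After an integration by parts in $k*\nu$, the pairings of $k*\nu$ with test functions are bounded in time. So we may take Laplace transforms for $s>0$. In the sense of distributions on $\Omega$,

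$$M(s^2\hat q-sq_0-q_1)+D(s\hat q-q_0)+\mathcal A\hat q=d\,\ell\,(U\hat\theta+2\hat k\hat\nu),\tag{18}$$

where $\hat\nu=r^T(s\hat q-q_0)+U\hat\theta$. This extends continuously to $s=0$. As $s\downarrow0$,

$$\|\hat q(s)-\hat q(0)\|\le(A_*+o(1))\,s\log\tfrac1s,\qquad\hat k(0)-\hat k(s)=(b/U+o(1))\,s\log\tfrac1s.$$

Pair the first row of (18) with a test function $\varphi$. Subtract its value at $s=0$, divide by $s\log\frac1s$, and let $s\downarrow0$. This gives

$$|(\hat\nu(0),\varphi)|\le CA_*\|\varphi\|_{H^4}.$$

In the second row at $s=0$, substitute $\hat k(0)=\frac12$ and $U\hat\theta(0)=\hat\nu(0)+r^Tq_0$. The result is

$$-\frac{GJ}{U}\hat\nu(0)''-2dc_1\hat\nu(0)=\Upsilon.$$

Hence $|(\Upsilon,\varphi)|\le CA_*\|\varphi\|_{H^6}$. **QED**

The equation $\Upsilon=0$ defines a subspace of initial states of infinite codimension. For example, if $q_0=0$ and $w_1=0$, it fails for every nonzero $\theta_1$. So the exponent in (7) is optimal, even among open loop and nonlinear controls.

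## IX. Example

Take Goland's section [18] at sea level. In SI units, $b=0.9144$, $a=-0.34$, $\mu=35.71$, $S_y=6.53$, $I_y=8.64$ and $\rho=1.225$. Then

$$c_1\approx0.146,\quad c_3\approx0.768,\quad m_{12}\approx-7.53,\quad m_{22}\approx9.29.$$

So $c_3m_{12}+m_{22}\approx3.50$, and (D) holds. To check (S) we use the identities

$$Z_{22}-c_1Z_{12}=p\big((m_{22}-c_1m_{12})p+\sigma b^2\big),$$

$$pZ_{22}+(c_3p+b)Z_{21}=p^2\big((m_{22}+c_3m_{12})p+b(\sigma c_3+m_{12})\big).$$

Since $Z_{22}(0)\ne0$, the only possible common zero with $\operatorname{Re}p\ge0$ is a zero of $Z_{21}$ at $p\approx1.32$. There $Z_{21}/p\approx-9.94+0.94\,\mathcal C(p)$, which is negative because $0<\mathcal C(p)\le1$. So both parts of Theorem 2 apply to this section, for any stiffnesses.

## X. Conclusion

In linear incompressible strip theory, a uniform wing satisfying (D) has no airspeed limit for stabilization from the root, except possibly at countably many spans. Under (R), the finite dimensional LQG design with tip displacement sensors is stabilizing and asymptotically optimal for the exact wing. The air damps the modes that the design neglects, and the wake limits the decay to order $t^{-2}$.

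The compensator depends on the airspeed, and we have no explicit bound on the order that it needs. Nor have we located the exceptional spans or decided whether any exist.
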